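# On the estimation of the integrated square error of kernel density estimators with data-dependent bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well the integrated square error $J_n$ of a kernel density estimator with data-dependent bandwidth can be recovered from the sample. The kernel has order $m$ and satisfies mild conditions, the bandwidth lies in $[n^{-1/d},1]$, and the density on $\mathbb R^d$ is fixed, bounded and of unknown Sobolev smoothness $s$. We construct a statistic $\hat J_n$ for which, almost surely, $\hat J_n/J_n$ is close to one outside a set of sample sizes of upper logarithmic density at most $d(m-2s)_+/\{m(d+4s)\}$. If the bandwidth has the optimal order at smooth densities, no estimator improves this constant. For the failure of $L_2$ confidence balls that adapt to all degrees of smoothness, the corresponding sharp constant is $d/(d+4s)$. For bandwidths of optimal order and $s>m+d/4$, the difference $J_n-\hat J_n$ obeys a central limit theorem with an estimable variance, which is the smallest possible in the local minimax sense. For $s<m+d/4$, no estimator attains that rate at all densities.

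*MSC:* 62G07; 62G15; 62G20; 60F05

*Keywords:* Kernel estimators; Integrated square error; Loss estimation; Adaptive confidence sets; U-statistics

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations from a density $f$ on $\mathbb R^d$. For a kernel $K$ and $h>0$, put $K_h=h^{-d}K(\cdot/h)$ and

$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad I_n(h)=\int\{f_{n,h}(x)-f(x)\}^2dx .$$

In applications $h$ is replaced by a statistic $A_n$. The estimate is then $\hat f_n=f_{n,A_n}$, and the error actually committed is $J_n=I_n(A_n)$.

For a kernel of order $m$, a smooth density and deterministic bandwidths with $nh_n^{d+2m}\to\lambda\in(0,\infty)$, the theorem of Hall (1984) gives

$$nh_n^{d/2}\{I_n(h_n)-EI_n(h_n)\}\xrightarrow{d}N(0,\,2\sigma_1^2+4\lambda\sigma_2^2).\tag{1}$$

The first variance term comes from a degenerate U-statistic and the second from a linear statistic. Tenreiro (2001) showed that $J_n$ satisfies (1), with the same centring, when $A_n/h_n\to1$ fast enough.

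These results do not tell the statistician how large the error is, because the centring depends on $f$. Nor does cross-validation, which estimates $I_n(h)$ only up to an unknown additive term. Its finer theory (Hall and Marron, 1987; van Es, 1992; Maillard, 2021) concerns comparisons between smoothing parameters.

In this paper we estimate the random variable $J_n$ itself. One statistic $\hat J_n$ is used throughout. It needs no sample splitting, no knowledge of the smoothness $s$ of the bounded density $f$, and no deterministic equivalent of $A_n$.

The first question is whether $\hat J_n/J_n$ is close to one. This is tied to the existence of adaptive confidence balls. Honest $L_2$ balls can adapt only over a smoothness range $[s,2s]$ (Juditsky and Lambert-Lacroix, 2003; Cai and Low, 2006; Robins and van der Vaart, 2006; Bull and Nickl, 2013). The usual remedy is to exclude some functions by a self-similarity condition (Giné and Nickl, 2010; Szabó et al., 2015; Nickl and Szabó, 2016).

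We exclude no bounded density of smoothness $s$. Instead we determine *how often*, along the sequence of sample sizes, one density can mislead the statistician. On the logarithmic scale, the exact answer is $d(m-2s)_+/\{m(d+4s)\}$ for the error of a kernel estimator whose bandwidth has the optimal order at smooth densities. It is $d/(d+4s)$ for fully adaptive confidence balls. We know of no earlier result of this kind. It concerns each fixed $f$ and is not a statement of uniform coverage.

The second question is whether $J_n$ can be estimated at the scale of (1). For bandwidths of optimal order, this is possible when $s>m+d/4$ and impossible when $s<m+d/4$. In the first case the term $2\sigma_1^2$ of (1) can be removed completely, while the term $4\lambda\sigma_2^2$ is an information bound.

The closest work on the second question is Hall and Johnstone (1992), who found information bounds for the *minimiser* of $I_n$. We follow their idea of reducing a random target to a smooth functional of $f$. Loss estimation in Gaussian models is studied by Johnstone (1988) and Cai and Guo (2018), among others. Our statistic borrows from the estimation of quadratic functionals (Bickel and Ritov, 1988; Efromovich and Low, 1996; Gayraud and Tribouley, 1999), and our lower bounds use the random sign mixtures of Ingster (1987).

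Section 2 contains the assumptions and the definition of $\hat J_n$. The results are stated in Section 3 and proved in Section 4.

## 2. Notation and general assumptions

We write $\|\cdot\|$ for the $L_2$ norm and $\nu_ng=n^{-1}\sum_ig(X_i)-\int gf$. The characteristic function of $f$ is $\varphi$, its empirical version is $\varphi_n$, and $d\omega=(2\pi)^{-d}dt$. The upper logarithmic density of $E\subset\mathbb N$ is

$$\overline\delta(E)=\limsup_{N\to\infty}\frac1{\log N}\sum_{n\in E,\ n\le N}\frac1n .$$

For $s\ge0$, let $\mathcal F_s$ be the set of bounded densities with $\int|t|^{2s}|\varphi|^2d\omega<\infty$. Let $\mathcal S\subset\mathcal F_m$ be the set of densities whose partial derivatives of orders $0,\dots,m$ are continuous and decrease faster than any power of $|x|$.

*Assumptions on the kernel* (K)

The kernel $K\in L_1\cap L_2$ is symmetric and of order $m\ge2$. That is, $\int K=1$, $\int|u|^m|K(u)|du<\infty$, and the moments of orders $1,\dots,m-1$ vanish. Its Fourier transform $\kappa$ satisfies $|1-\kappa(t)|\ge c\min(|t|^m,1)$ for some $c>0$, and $\dot\kappa(t)=t\cdot\nabla\kappa(t)$ is bounded and square integrable.

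We assume (K) throughout. It holds with $m=2$ for the normal, Epanechnikov and biweight kernels, and with any even $m$ for $\kappa(t)=\exp(-|t|^m)$. By Taylor's formula there is a real homogeneous polynomial $p$ of degree $m$ such that

$$\kappa(t)=1+p(t)+o(|t|^m),\qquad\dot\kappa(t)=mp(t)+o(|t|^m)\qquad(t\to0).\tag{2}$$

Hence $|1-\kappa(t)|+|\dot\kappa(t)|\le C\min(|t|^m,1)$. We put $\kappa_h(t)=\kappa(ht)$. For $f\in\mathcal F_m$, let $\Delta f$ be the function with Fourier transform $p\varphi$. Then $h^m\Delta f$ is the leading bias term, and in (1) we have $\sigma_2^2=\operatorname{Var}\Delta f(X_1)$.

*Assumptions on the bandwidth*

A *selector* is any sequence of statistics $A_n(X_1,\dots,X_n)$ with values in $\mathcal H_n=[n^{-1/d},1]$. With $h_n^*=n^{-1/(d+2m)}$, it has *optimal order* at $f$ if

$$\log(A_n/h_n^*)=O_p(1).\tag{O}$$

It is *standard* if (O) holds at every $f\in\mathcal S$. Condition (O) is weaker than assumption (B) of Tenreiro (2001) with $h_n$ of order $h_n^*$. The normal reference rule, truncated to $\mathcal H_n$, is standard. So is any selector with $J_n/\inf_{\mathcal H_n}I_n\to1$ in probability on $\mathcal S$, a property that Stone (1984) established for least squares cross-validation.

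*The estimator of $J_n$*

The statistic $\hat\gamma(t)=(n|\varphi_n(t)|^2-1)/(n-1)$ is unbiased for $|\varphi(t)|^2$. Consider the shells $D_0=\{|t|\le1\}$ and $D_j=\{2^{j-1}<|t|\le2^j\}$, $j\ge1$, and put

$$e_j=\int_{D_j}|\varphi|^2d\omega,\qquad\hat e_j=\int_{D_j}\hat\gamma\,d\omega,\qquad\eta_j=\frac{2^{jd/2}\log^2n}{n}.$$

Let $j^*$ be the largest $j$ with $2^{jd}\le n^2$. Shell $j$ is *retained* if $j\le j^*$ and $\hat e_j>\eta_j$. With $\hat D$ the union of the retained shells, define

$$\hat I_n(h)=\|f_{n,h}\|^2+\int_{\hat D}(1-2\kappa_h)\,\hat\gamma\,d\omega,\qquad\hat J_n=\hat I_n(A_n).$$

The powers of $\log n$ in this paper are chosen for convenience. The symbol $\tilde J_n$ denotes an arbitrary real statistic of $X_1,\dots,X_n$.

## 3. Asymptotic behaviour of $\hat J_n$

The accuracy of $\hat J_n$ is governed by

$$\varrho_n=\inf_{T\ge1}\Big\{\frac{T^{d/2}\log^5n}{n}+\tau(T)\Big\},\qquad\text{where }\ \tau(T)=\int_{|t|>T}|\varphi|^2d\omega .$$

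For $f\in\mathcal F_s$ we have $\tau(T)\le CT^{-2s}$, and so

$$\varrho_n=O\big((n^{-1}\log^5n)^{4s/(4s+d)}\big).\tag{3}$$

The following expansion holds simultaneously for all bandwidths and needs no smoothness.

**Lemma 1.** *Let $f$ be bounded. There is a constant $C$ such that, with probability at least $1-C/\log n$,*

$$\sup_{h\in\mathcal H_n}\big|I_n(h)-\hat I_n(h)-2\nu_n(K_h*f-f)\big|\le C\varrho_n .$$

We first consider the relative error. Define

$$\theta(s)=\frac{d\,(m-2s)_+}{m\,(d+4s)} .$$

**Theorem 1.** *Let $s\ge0$.*

(a) *For every $f\in\mathcal F_s$, every selector and every $\varepsilon>0$,*

$$\overline\delta\{n:|\hat J_n/J_n-1|>\varepsilon\}\le\theta(s)\quad\text{a.s.}$$

*If $s>m/2$, then moreover $\hat J_n/J_n\to1$ in probability.*

(b) *For every standard selector and every sequence $\tilde J_n$ there is an $f\in\mathcal F_s$ such that, for all $B>1$,*

$$\overline\delta\{n:\tilde J_n/J_n\notin[1/B,B]\}\ge\theta(s)\quad\text{a.s.}$$

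Thus $\hat J_n$ attains the best constant for all $s$ at once. Knowing $s$ would not help, and neither would tolerating an error by a fixed factor. For $d=1$ and $m=2$ we have $\theta(s)=(1-s)_+/(1+4s)$, which equals $1/6$ at $s=1/2$.

For $s\le m/2$, the guaranteed proportion of good sample sizes is

$$1-\theta(s)=\frac{4s/(4s+d)}{2m/(2m+d)} .$$

This is the exponent of the squared minimax testing rate divided by the exponent of $J_n$ at smooth densities.

The same mechanism gives the exact price of full adaptation for confidence sets. Call a sequence of data-dependent balls $C_n=\{g:\|g-\tilde f_n\|\le R_n\}$ *adaptive* if $R_n=O_p(n^{-r/(d+2r)})$ for every $r>0$ and every $f\in\mathcal F_r$.

To construct one, put $v_j=\omega\{|t|\le2^j\}$ and, for large $n$,

$$R_n^2=\min_{\sqrt{\log n}\le j\le j^*}\Big\{\frac{4v_j}n+4\sum_{i>j,\ i\text{ retained}}\hat e_i\Big\}.\tag{4}$$

If $\hat\jmath$ is the smallest minimiser, let the centre $\tilde f_n$ have Fourier transform $\varphi_n1\{|t|\le2^{\hat\jmath}\}$. This is the spectral cut-off estimator with bandwidth $2^{-\hat\jmath}$.

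**Theorem 2.** (a) *The balls defined by (4) are adaptive. For every $s\ge0$ and $f\in\mathcal F_s$ they satisfy*

$$\overline\delta\{n:f\notin C_n\}\le\frac d{d+4s}\quad\text{a.s.}$$

(b) *For every adaptive sequence of balls and every $s\ge0$, there is an $f\in\mathcal F_s$ with $\overline\delta\{n:f\notin C_n\}\ge d/(d+4s)$ a.s.*

Theorems 1 and 2 count the bad sample sizes. They do not provide a way of recognising them from the data.

We turn to the scale of (1), which is $\zeta_n=n^{-(d+4m)/(2d+4m)}$. Take $T_n\to\infty$ with $T_n^{m+d}=o(\sqrt n)$. Let $G_n$ be the function with Fourier transform $p\varphi_n1\{|t|\le T_n\}$, and let $\hat\sigma_n^2$ be the empirical variance of $G_n(X_1),\dots,G_n(X_n)$.

To describe local alternatives, let $\mathcal U=\{\chi-\int\chi f:\chi\in C_c^\infty(\mathbb R^d)\}$. For $u\in\mathcal U$ put $g_{n,u}=f(1+u/\sqrt n)$ and $J_{n,u}=\|\hat f_n-g_{n,u}\|^2$. If $f\in\mathcal F_s$, then $g_{n,u}\in\mathcal F_s$ for large $n$.

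**Theorem 3.** *Let $f\in\mathcal F_s$ with $s>m+d/4$, and let the selector satisfy* (O) *at $f$.*

(a) *We have $\sigma_2>0$, $\hat\sigma_n\to\sigma_2$ in probability, and*

$$\sqrt n\,A_n^{-m}(J_n-\hat J_n)\xrightarrow{d}N(0,4\sigma_2^2).$$

(b) *Let $\mathcal L\ge0$ be bounded, continuous, even and non-decreasing on $[0,\infty)$, and let $Z$ be standard normal. For every sequence $\tilde J_n$,*

$$\sup_{F\subset\mathcal U\text{ finite}}\ \liminf_{n\to\infty}\ \max_{u\in F}\ E_{g_{n,u}}\mathcal L\big(\sqrt n\,A_n^{-m}(J_{n,u}-\tilde J_n)\big)\ge E\mathcal L(2\sigma_2Z).$$

*Equality holds for $\tilde J_n=\hat J_n$.*

Under these conditions, the ball with centre $\hat f_n$ and squared radius $\hat J_n+2z_{1-\alpha}\hat\sigma_nA_n^m/\sqrt n$ has limiting coverage exactly $1-\alpha$, where $z_{1-\alpha}$ is the normal quantile.

If $A_n/h_n\to1$ in probability, at any rate, and $nh_n^{d+2m}\to\lambda\in(0,\infty)$, then part (a) becomes

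$$nh_n^{d/2}(J_n-\hat J_n)\xrightarrow{d}N(0,4\lambda\sigma_2^2).$$

By comparison with (1), $\hat J_n$ predicts $J_n$ better than the unknown mean $EI_n(h_n)$ does. For the univariate normal density, the normal kernel and the asymptotically optimal bandwidth, $2\sigma_1^2\approx0.1125$ and $4\lambda\sigma_2^2\approx0.0552$. About two thirds of the variance is then removed.

The last result shows that the smoothness required in Theorem 3 cannot be lowered, except possibly to the endpoint $s=m+d/4$, which we do not treat.

**Theorem 4.** *Let $m\le s<m+d/4$.*

(a) *If $f\in\mathcal F_s$ and* (O) *holds, then $\hat J_n-J_n=O_p\big((n^{-1}\log^5n)^{4s/(4s+d)}\big)$.*

(b) *Let $\gamma>4s/(4s+d)$. For every standard selector and every sequence $\tilde J_n$ there is an $f\in\mathcal S\cap\mathcal F_s$ such that $n^\gamma|\tilde J_n-J_n|\to\infty$ in probability along a set of integers of natural density one.*

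Part (b) applies in particular with $n^\gamma=1/\zeta_n$. So there are densities smooth enough for (1) at which a given estimator misses $J_n$ by much more than the scale of (1), at almost all sample sizes.

## 4. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $h$ or $j$. Inequalities are asserted for large $n$.

For a real even function $w$ with $w\varphi\in L_2$, put $L(w)=\nu_ng$, where $g$ has Fourier transform $w\varphi$. In particular, $\nu_n(K_h*f-f)=-L(1-\kappa_h)$.

If $w\in L_1\cap L_2$ is the Fourier transform of $W$, then $\int w\hat\gamma\,d\omega$ is the U-statistic with kernel $W(x-y)$. Its Hoeffding decomposition is

$$\int w\hat\gamma\,d\omega=\int w|\varphi|^2d\omega+2L(w)+U(w),\tag{5}$$

with $U(w)$ degenerate. The densities of $X_1$ and $X_1-X_2$ are bounded by $\|f\|_\infty$, so Plancherel's identity gives

$$EL(w)^2\le\frac{\|f\|_\infty}n\int w^2|\varphi|^2d\omega,\qquad EU(w)^2\le\frac{2\|f\|_\infty}{n(n-1)}\int w^2d\omega .\tag{6}$$

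For an absolutely continuous function $Y$,

$$\sup_{a\le h\le b}|Y(h)|\le|Y(b)|+\int_a^b|hY'(h)|\,\frac{dh}h .\tag{7}$$

We apply this to $L(w_h)$ and $U(w_h)$, with $w_h$ built from $\kappa_h$. Since $\kappa,\dot\kappa,\varphi\in L_2$, the terms below that contain $\kappa_h$ or $h\partial_h\kappa_h=\dot\kappa(h\,\cdot)$ are absolutely convergent Fourier integrals. By Fubini's theorem, the derivative in (7) may therefore be taken on $w_h$.

We shall also use the following fact:

$$P(B_n)\le C/\log n\ \text{ for all large }n\quad\Longrightarrow\quad\overline\delta\{n:B_n\text{ occurs}\}=0\ \text{ a.s.}\tag{8}$$

Indeed, $\sum_n1_{B_n}/(n\log n)$ has finite mean, and Kronecker's lemma applies.

Finally, put

$$M_n(h)=\int(1-\kappa_h)^2|\varphi|^2d\omega+\frac{\|K\|^2}{nh^d},\qquad\beta(h)=\int\min(|ht|^{2m},1)|\varphi|^2d\omega .$$

By (K), $M_n(h)\asymp\beta(h)+1/(nh^d)$. The function $\beta$ is non-decreasing and $\beta(h)/h^{2m}$ is non-increasing. Hence $M_n$ varies by a bounded factor on each interval $[a/2,a]$, and $M_n(h)\ge cn^{-2m/(d+2m)}$ for $h\le1$. For $f\in\mathcal F_m$ we also have $\beta(h)\asymp h^{2m}$ on $(0,1]$.

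**Proposition 1.** *For $0<a\le1$,*

$$E\sup_{a/2\le h\le a}\big\{|I_n(h)-M_n(h)|+|L(1-\kappa_h)|\big\}\le C\{M_n(a)/n\}^{1/2},$$

*where $C$ depends on $f$ only through an upper bound for $\|f\|_\infty$.*

**Proof.** We have $|\varphi_n|^2=n^{-1}+(1-n^{-1})\hat\gamma$ and

$$I_n(h)=\|f_{n,h}\|^2+\int(1-2\kappa_h)|\varphi|^2d\omega-2L(\kappa_h).\tag{9}$$

Together with (5), this gives

$$I_n(h)-M_n(h)=-2L\big(\kappa_h(1-\kappa_h)\big)+\frac{n-1}nU(\kappa_h^2)-\frac2nL(\kappa_h^2)-\frac1n\int\kappa_h^2|\varphi|^2d\omega .$$

On $[a/2,a]$, the weights $1-\kappa_h$ and $\kappa_h(1-\kappa_h)$, and their images under $h\partial_h$, are bounded by $C\min(|at|^m,1)$. The weight $\kappa_h^2$ and its image under $h\partial_h$ are bounded and have squared $L_2$ norm at most $Ca^{-d}$. By (6) and (7), the expectation is at most $C\{(\beta(a)/n)^{1/2}+a^{-d/2}/n\}$. $\square$

**Proof of Lemma 1.** Put $w_h=1-2\kappa_h$. From (5) and (9),

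$$\hat I_n(h)-I_n(h)-2L(1-\kappa_h)=U(w_h1_{\hat D})-2L(w_h1_{\hat D^c})-\int_{\hat D^c}w_h|\varphi|^2d\omega .\tag{10}$$

Splitting the shells at any $T\ge1$ shows that $\sum_j\min(e_j,\eta_j)\le C\varrho_n$. For $j>j^*$ we have $e_j\le\eta_j$. We merge these shells into one set $D_\infty$, of energy $e_\infty=\sum_{j>j^*}e_j\le C\varrho_n$.

By (6), $\operatorname{Var}\hat e_j\le C(e_j/n+2^{jd}/n^2)\le C(e_j+\eta_j)^2/\log^2n$. Since $j^*=O(\log n)$, the event

$$\Omega_n=\{|\hat e_j-e_j|\le(e_j+\eta_j)/3\ \text{ for all }j\le j^*\}$$

has probability at least $1-C/\log n$. On $\Omega_n$, a retained shell has $e_j>\eta_j/2$, and any other shell has $e_j\le2\eta_j$. It follows that, on $\Omega_n$,

$$e_j/2\le\hat e_j\le2e_j\ \text{ for retained }j,\qquad\int_{\hat D^c}|\varphi|^2d\omega\le C\varrho_n .\tag{11}$$

This bounds the last term of (10).

Let $\mathcal A=\{j\le j^*:e_j>\eta_j/2\}$ and $\mathcal B=\{j\le j^*:e_j\le2\eta_j\}\cup\{\infty\}$. On $\Omega_n$, the other two terms of (10) are together at most

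$$\sum_{j\in\mathcal A}\sup_{\mathcal H_n}|U(w_h1_{D_j})|+2\sum_{j\in\mathcal B}\sup_{\mathcal H_n}|L(w_h1_{D_j})| .$$

Both $w_h$ and $h\partial_hw_h$ are bounded. By (6), (7) and the Cauchy–Schwarz inequality, this sum has mean at most

$$C\log n\Big\{\sum_{j\in\mathcal A}\frac{2^{jd/2}}n+\sum_{j\in\mathcal B}\Big(\frac{e_j}n\Big)^{1/2}\Big\}\le\frac{C\varrho_n}{\log n}+C(\log n)^{3/2}\Big(\frac{\varrho_n}n\Big)^{1/2}\le\frac{C\varrho_n}{\log n}.$$

The last step uses $\varrho_n\ge n^{-1}\log^5n$. Markov's inequality completes the proof. $\square$

The next proposition counts the sample sizes at which $\varrho_n$ is not negligible. At such a size the approximation error is nearly constant over a long range of frequencies, and smoothness limits the total length of these ranges.

**Proposition 2.** *Let $f\in\mathcal F_s$ and $0<\mu\le\infty$. Let $\psi:[0,\infty)\to\mathbb R$ be non-decreasing and locally Lipschitz, with*

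$$\psi'\le\mu,\qquad\psi(x)\le C(1+x^2),\qquad\tau(e^{x/d})\le e^{-\psi(x)} .$$

*Put $Q_n=\inf_{x\ge0}\{e^{-\psi(x)}+e^x/n\}$. Then, for every $\varepsilon>0$,*

$$\overline\delta\{n:\varrho_n>\varepsilon Q_n\}\le\Big(1-\Big(1+\frac1\mu\Big)\frac{4s}{4s+d}\Big)_+ .$$

**Proof.** Call the set $E$. We may assume that it is infinite. Fix $q\in(1,2)$ and put $\alpha=2qs/d$.

For $y\in[\log n,\log(n+1)]$, let $x=x(y)$ solve $x+\psi(x)=y$. Then $x\ge c\sqrt y$. Considering separately the arguments below and above $x$ in the definition of $Q_n$ gives $Q_n\ge e^{-\psi(x)}$. With $T=e^{qx/d}$,

$$\varrho_n\le2y^5e^{-(1-q/2)x}e^{-\psi(x)}+\tau(T)=o(e^{-\psi(x)})+\tau(T).$$

For large $n\in E$ we therefore have $\tau(T)\ge\varepsilon e^{-\psi(x)}/2$. On the other hand, $\tau(T)\le e^{-\psi(qx)}$ and $\tau(T)\le Ce^{-\alpha x}$. Hence, for some constant $C_1$, the point $x$ belongs to the closed set

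$$G=\{x\ge1:\ \psi(qx)\le\psi(x)+C_1,\ \ \psi(x)\ge\alpha x-C_1\}.$$

If $G\cap[q^i,q^{i+1}]$ is non-empty and has least element $x_i$, it lies in $[x_i,qx_i]$. The integral of $\psi'$ over it is then at most $C_1$.

Now take a large $N\in E$, and put $y=\log(N+1)$, $x=x(y)$ and $G_x=G\cap[1,x]$. The preceding bound gives $\int_{G_x}\psi'=O(\log y)$. Since $\psi'\le\mu$ on the rest of $[0,x]$, the Lebesgue measure of $G_x$ satisfies

$$|G_x|\le x-\psi(x)/\mu+O(\log y).$$

Apart from finitely many, the intervals $[\log n,\log(n+1)]$ with $n\in E$ and $n\le N$ lie in the image of $G_x$ under $z\mapsto z+\psi(z)$. Consequently,

$$\sum_{n\in E,\ n\le N}\frac1n\le\int_{G_x}(1+\psi')+O(1)\le y-\Big(1+\frac1\mu\Big)\psi(x)+O(\log y).$$

Because $x\in G$ and $x=y-\psi(x)$, we have $\psi(x)\ge\alpha y/(1+\alpha)-C_1$. The upper limit defining $\overline\delta(E)$ may be taken along $N\in E$. Thus $\overline\delta(E)\le1-(1+1/\mu)\alpha/(1+\alpha)$, and we let $q\uparrow2$. $\square$

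**Proof of Theorem 1(a).** Cover $\mathcal H_n$ by $O(\log n)$ intervals $[a/2,a]$. By Proposition 1 and Markov's inequality, with probability at least $1-C/\log n$,

$$\sup_{\mathcal H_n}\frac{|I_n(h)-M_n(h)|+|L(1-\kappa_h)|}{M_n(h)}\le n^{-d/(2d+4m)}\log^2n .$$

The function $\psi(x)=-\log\beta(e^{-x/d})$ satisfies the conditions of Proposition 2 with $\mu=2m/d$, and $M_n(h)\ge cQ_n$ on $\mathcal H_n$. By Lemma 1, outside an event of probability at most $C/\log n$,

$$|\hat J_n/J_n-1|\le C\varrho_n/Q_n+o(1),$$

where the $o(1)$ term is deterministic. For this $\mu$ the bound in Proposition 2 equals $\theta(s)$, so the first assertion follows from (8). If $s>m/2$, then $\varrho_n/Q_n\to0$ by (3), because $Q_n\ge cn^{-2m/(d+2m)}$. $\square$

**Proof of Theorem 2(a).** On $\Omega_n$, (11) gives $R_n^2\le4v_j/n+8\tau(2^j)$ for each $j$ in the range of (4). Taking $2^j\asymp n^{1/(d+2r)}$ proves adaptivity.

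Let $\chi_j$ be the indicator of $\{|t|\le2^j\}$. By (5),

$$\int\chi_j|\varphi_n-\varphi|^2d\omega=\frac1n\int\chi_j(1-|\varphi|^2)\,d\omega-\frac2nL(\chi_j)+\frac{n-1}nU(\chi_j).$$

By (6), this exceeds $2v_j/n$ with probability at most $C2^{-jd}$. Sum over $j\ge\sqrt{\log n}$ and use (11). Outside an event of probability at most $C/\log n$, we obtain

$$\|\tilde f_n-f\|^2\le2v_{\hat\jmath}/n+\tau(2^{\hat\jmath})\le R_n^2/2+C\varrho_n .$$

If in addition $f\notin C_n$, then $R_n^2\le2C\varrho_n$, so the middle expression is at most $2C\varrho_n$.

Take $\psi(x)=-\log\{\tau(e^{x/d})+e^{-4x^2}\}$ and $\mu=\infty$ in Proposition 2. At $x=\hat\jmath d\log2$ we have $e^{-4x^2}\le1/n$, so $Q_n$ is at most a constant times the same middle expression. Failure of coverage thus forces $\varrho_n\ge cQ_n$. Proposition 2 and (8) give the result. $\square$

The lower bounds in Theorems 1, 2 and 4 use one family of random densities. Fix a Schwartz density $f_0$ whose characteristic function $\varphi_0$ vanishes for $|t|\ge1/4$. One may take the normalised square of a real function whose Fourier transform is smooth and supported in $\{|t|<1/8\}$.

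For $j\ge2$, let $\Lambda_j=\mathbb Z^d\cap(2^{j-1},2^j]^d$, which has $N_j=2^{(j-1)d}$ elements. For $\xi\in\{-1,1\}^{\Lambda_j}$, put

$$q_{j,\xi}(x)=(2/N_j)^{1/2}\sum_{k\in\Lambda_j}\xi_k\cos(k\cdot x).$$

The functions $\sqrt2\cos(k\cdot x)$ are centred and orthonormal under $f_0$.

For uniform signs, Hoeffding's inequality gives $P(|q_{j,\xi}(x)|>z)\le2e^{-z^2/4}$. Also, $q_{j,\xi}$ is periodic with Lipschitz constant at most $e^{Cj}$. A union bound over a grid therefore yields a constant $C_0$ such that

$$\Xi_j=\{\xi:\|q_{j,\xi}\|_\infty\le C_0\sqrt j\}$$

contains a proportion at least $1-2^{-j}$ of all sign vectors.

Given numbers $\varepsilon_j\ge0$ with $C_0\sum_j\varepsilon_j\sqrt j\le1/2$, define

$$f=f_0\Big(1+\sum_{j\ge2}\varepsilon_jV_j^{1/2}q_{j,\xi^j}\Big).\tag{12}$$

Here $\xi^j$ is uniform on $\Xi_j$, $\log V_j$ is uniform on $[-\log j,0]$, and all these variables are independent. Then $f$ is a density and $f_0/2\le f\le3f_0/2$. The integer translates of $\varphi_0$ have disjoint supports, so

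$$|\varphi|^2=|\varphi_0|^2+\sum_j\varepsilon_j^2V_j\Gamma_j .\tag{13}$$

Each $\Gamma_j\ge0$ is non-random, is supported in $\{2^{j-1}\le|t|\le2^{j+1}\sqrt d\}$, and has $\int\Gamma_j\,d\omega=\|f_0\|^2$. Let $\mathbb P$ be the joint law of these variables and an infinite sample from $f$. Let $f^{(j)}$ be (12) with the $j$th term deleted.

**Proposition 3.** *If the sample is drawn from $f^{(j)}$ instead of $f$, the law of $(f^{(j)},V_j,X_1,\dots,X_n)$ changes in total variation by at most*

$$\big\{(1-2^{-j})^{-2}\exp(2n^2\varepsilon_j^4/N_j)-1\big\}^{1/2}.$$

*Under the modified law, $V_j$ is independent of $(f^{(j)},X_1,\dots,X_n)$.*

**Proof.** Condition on $f^{(j)}$ and $V_j$. The matrix

$$H_{kl}=2\int\cos(k\cdot x)\cos(l\cdot x)\,\frac{f_0^2(x)}{f^{(j)}(x)}\,dx,\qquad k,l\in\Lambda_j,$$

has operator norm at most $2$, because $f_0/f^{(j)}\le2$. Consider the likelihood ratio of the mixture over $\xi^j$ with respect to sampling from $f^{(j)}$. Its second moment is

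$$E\big(1+\varepsilon_j^2V_j\,\xi^{\mathsf T}H\xi'/N_j\big)^n\le E\exp\big(n\varepsilon_j^2V_j\,\xi^{\mathsf T}H\xi'/N_j\big),$$

where $\xi$ and $\xi'$ are independent and uniform on $\Xi_j$. The base on the left is non-negative, being the integral of a non-negative function.

Removing the restriction to $\Xi_j$ costs at most the factor $(1-2^{-j})^{-2}$. Average over $\xi$, and use $\cosh z\le e^{z^2/2}$ and $|H\xi'|^2\le4N_j$. This bounds the unrestricted mean by $\exp(2n^2\varepsilon_j^4/N_j)$. The Cauchy–Schwarz inequality gives the first assertion, and the second is immediate. $\square$

**Proof of Theorems 1(b) and 2(b).** The two cases are treated together.

- For Theorem 1(b) we may assume $s<m/2$. Put $Z_n(g)=\|\hat f_n-g\|^2$ and $a_k=a=2m/(d+2m)$. Call $n$ a *success* if $\tilde J_n/J_n\in[1/B,B]$.
- For Theorem 2(b), put $Z_n(g)=R_n^2$, and take $a_k\in(4s/(4s+d),1)$ increasing to $a=1$. Call $n$ a *success* if $f\in C_n$.

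In both cases, for each $k$ and each Schwartz density $g$, we have $Z_n(g)=O_p(n^{-a_k})$ when sampling from $g$. In the first case this follows from (O) and Proposition 1.

Let $\bar\varepsilon_j=c_02^{-sj}j^{-2}$, where $C_0c_0\sum_jj^{-3/2}\le1/2$. In (12), take $\varepsilon_j=\bar\varepsilon_j$ along a sequence $j_1<j_2<\cdots$ and $\varepsilon_j=0$ elsewhere. By (13), $f\in\mathcal F_s$. Let $f_k$ be the Schwartz density obtained by keeping only the terms $j_1,\dots,j_k$. Define

$$n_k=2^{j_k(2s+d/2)},\qquad W_k=\big\{n:(j_k^3\,\bar\varepsilon_{j_k}^{-2})^{1/a_k}\le n\le n_k\big\}.$$

Then

$$\sum_{n\in W_k}\frac1n\sim\Big(1-\frac{4s}{a(4s+d)}\Big)\log n_k .\tag{14}$$

The factor in parentheses is $\theta(s)$ in the first case and $d/(d+4s)$ in the second.

Let $\mathbb Q_k$ be the joint law when the sample is drawn from $f_{k-1}$. We choose the $j_k$ recursively so that

$$\sup_{n\in W_k}\mathbb Q_k\big(Z_n(f_{k-1})>\bar\varepsilon_{j_k}^2/j_k^2\big)\le\frac1k,\qquad|f-f_k|\le f_0\min\Big(\frac1{kn_k},\frac{\bar\varepsilon_{j_k}}{j_k}\Big).\tag{15}$$

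For $n\in W_k$, the event in the first condition implies $n^{a_k}Z_n(f_{k-1})>j_k$. So that condition holds for large $j_k$, by tightness for each value of $f_{k-1}$ and dominated convergence. The second condition only requires $j_{k+1}$ to be large.

Write $j=j_k$ and $\varepsilon=\bar\varepsilon_j$. The limits that follow are as $k\to\infty$, uniformly in $n\in W_k$. We have $n\|f-f_k\|_1\le1/k$ and $n^2\varepsilon^4/N_j\le Cj^{-8}$. By Proposition 3 applied to $f_k$, the laws of $(f_{k-1},V_j,X_1,\dots,X_n)$ under $\mathbb P$ and $\mathbb Q_k$ differ by $o(1)$ in total variation. In particular, $Z_n(f_{k-1})\le\varepsilon^2/j^2$ with $\mathbb P$-probability $1-o(1)$.

Work on that event, and note that

$$\|f_k-f_{k-1}\|^2=\varepsilon^2V_j\|f_0\|^2\ge\varepsilon^2\|f_0\|^2/j,\qquad\|f-f_k\|\le\varepsilon\|f_0\|/j .$$

In the first case, the triangle inequality shows that $J_n$ is within a factor $2$ of $\varepsilon^2V_j\|f_0\|^2$. A success then places $\tilde J_n$ within a factor $2B$ of this quantity. In the second case, a success places $\|\tilde f_n-f_{k-1}\|^2$ within a factor $2$ of it.

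Either way, a success confines $\log V_j$ to an interval of bounded length determined by $(f_{k-1},X_1,\dots,X_n)$. Under $\mathbb Q_k$ this has probability $O(1/\log j)$, by independence. Hence

$$\sup_{n\in W_k}\mathbb P(n\text{ is a success})\to0 .$$

By Fatou's lemma, $\mathbb P$-almost surely,

$$\liminf_{k\to\infty}\frac1{\log n_k}\sum_{n\in W_k}\frac{1\{n\text{ is a success}\}}n=0 .$$

With (14), this gives the required density of failures $\mathbb P$-almost surely, simultaneously for all integers $B$. Fubini's theorem provides a fixed $f$ with the same property. $\square$

**Proof of Theorem 3.** (a) Put $w_h=h^{-m}(\kappa_h-1)-p$. By (2), both $w_h$ and $h\partial_hw_h$ are bounded by $C|t|^m$ and tend to zero pointwise as $h\to0$. Dominated convergence, (6) and (7) give, for each $B>1$,

$$E\sup_{h_n^*/B\le h\le Bh_n^*}\sqrt n\,|L(w_h)|\to0 .$$

Since $s>m+d/4$, (3) gives $\varrho_n=o(\zeta_n)$, and $\zeta_n=(h_n^*)^m/\sqrt n$. Lemma 1 and (O) now yield

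$$\sqrt n\,A_n^{-m}(J_n-\hat J_n)=2\sqrt n\,\nu_n(\Delta f)+o_p(1).\tag{16}$$

The normal limit follows.

Let $\bar G_n=EG_n$. Then

$$E\|G_n-\bar G_n\|_\infty\le CT_n^{m+d}/\sqrt n\to0,\qquad E\{(\bar G_n-\Delta f)(X_1)\}^2\le\|f\|_\infty\|\bar G_n-\Delta f\|^2\to0 .$$

So $\hat\sigma_n$ differs by $o_p(1)$ from the empirical standard deviation of the $\Delta f(X_i)$, which tends to $\sigma_2$.

Suppose that $\sigma_2=0$. The weak derivatives of $f$ up to order $m$ vanish almost everywhere on $\{f=0\}$, so $\Delta f$ is a constant multiple of $1\{f>0\}$. Being square integrable, it is integrable, and its integral is $p(0)\varphi(0)=0$. Hence $\Delta f=0$ and $p\varphi\equiv0$. This is false near the origin, since $|p(t)|\ge c|t|^m$.

(b) For $u\in\mathcal U$,

$$J_{n,u}-J_n=-\frac2{\sqrt n}\Big\{\int(K_{A_n}*f-f)fu+\nu_n\big(K_{A_n}*(fu)\big)\Big\}+O(n^{-1}).$$

The second term in braces is $O_p(n^{-1/2})$. This follows from (O), (7) and the first bound of (6), with the Fourier transform of $fu$ in place of $\varphi$. Also $h^{-m}(K_h*f-f)\to\Delta f$ in $L_2$, and $nA_n^{2m}\to\infty$ in probability. Therefore

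$$\sqrt n\,A_n^{-m}(J_{n,u}-J_n)=-2\int uf\Delta f+o_p(1).\tag{17}$$

Here $J_n$ still denotes $\|\hat f_n-f\|^2$. By contiguity, (16) and (17) also hold under $g_{n,u}$.

With $f$ fixed, define the linear functional $\Psi(g)=-2\int g\Delta f$ and the statistic $S_n=\Psi(f)+A_n^{-m}(\tilde J_n-J_n)$. By (17),

$$\sqrt n\,A_n^{-m}(\tilde J_n-J_{n,u})=\sqrt n\{S_n-\Psi(g_{n,u})\}+o_p(1).$$

The linear space $\mathcal U$ is dense among the centred functions of $L_2(f)$. Hence the efficient influence function of $\Psi$ is $-2(\Delta f-\int f\Delta f)$, with variance $4\sigma_2^2$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 25.21) then states that every sequence of statistics $S_n$ satisfies

$$\sup_F\liminf_n\max_{u\in F}E_{g_{n,u}}\mathcal L\big(\sqrt n\{S_n-\Psi(g_{n,u})\}\big)\ge E\mathcal L(2\sigma_2Z).$$

As $\mathcal L$ is bounded and uniformly continuous, the lower bound follows.

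Finally, by Le Cam's third lemma, $\sqrt n\,\nu_n(\Delta f)$ converges under $g_{n,u}$ to $N(\int uf\Delta f,\sigma_2^2)$. Adding (16) and (17) shows that $\sqrt n\,A_n^{-m}(J_{n,u}-\hat J_n)$ converges to $N(0,4\sigma_2^2)$ for every $u$. So $\hat J_n$ attains the bound. $\square$

**Proof of Theorem 4.** Under (O), Proposition 1 gives $L(1-\kappa_{A_n})=O_p(\zeta_n)$. Part (a) now follows from Lemma 1 and (3).

For part (b) it suffices to treat $\gamma<(d+4m)/(2d+4m)$. Choose $r>s$ and $b$ with

$$b>2/(4r+d),\qquad2rb<\gamma .$$

These inequalities imply $r<m+d/4$, and hence $b>1/(d+2m)$.

Use (12) with $\varepsilon_j=c_02^{-rj}$ and $c_0$ small. By Bernstein's inequality for trigonometric polynomials, the derivatives of $q_{j,\xi^j}$ up to order $m$ are bounded by $C2^{jm}\sqrt j$. Since $r>s\ge m$, every realisation of $f$ belongs to $\mathcal S\cap\mathcal F_s$. By (13), $M_n(h)\le C\{h^{2m}+1/(nh^d)\}$ with a non-random constant.

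Put $z_n=n^{-\gamma}\log n$ and $\mathcal H_n'=[h_n^*/\log n,\ h_n^*\log n]$. Choose $j=j(n)$ with $2^j\asymp n^b$, and let

$$\pi_n(f)=P_f\big(|\tilde J_n-J_n|\le z_n,\ A_n\in\mathcal H_n'\big).$$

By Proposition 1,

$$\mathbb P\Big(\sup_{\mathcal H_n'}|I_n-M_n|>z_n\Big)\le C\zeta_n(\log n)^C/z_n\le Cn^{-c}.$$

By (13),

$$M_n(h)=M_n^{(j)}(h)+\varepsilon_j^2V_jY_j(h),\qquad Y_j(h)=\int(1-\kappa_h)^2\Gamma_j\,d\omega,$$

where $M_n^{(j)}$ is $M_n$ computed for $f^{(j)}$. On $\mathcal H_n'$ we have $h2^{j-1}\ge1$, so $Y_j(h)\ge c$ by (K).

Up to an event of probability $Cn^{-c}$, the event defining $\pi_n$ therefore confines $V_j$ to an interval of length $Cz_n/\varepsilon_j^2$. This interval is determined by $(f^{(j)},X_1,\dots,X_n)$. The density of $V_j$ is at most $2j=O(\log n)$. Moreover,

$$z_n/\varepsilon_j^2\asymp n^{2rb-\gamma}\log n,\qquad n^2\varepsilon_j^4/N_j\asymp n^{2-b(4r+d)},$$

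and both exponents are negative. Proposition 3 gives $\mathbb E\,\pi_n(f)\le Cn^{-c}$.

Hence some realisation $f$ satisfies $\sum_n\pi_n(f)/n<\infty$. By Kronecker's lemma, the Cesàro means of $\pi_n(f)$ tend to zero, so $\pi_n(f)\to0$ along a set of natural density one. Since the selector is standard, $P_f(A_n\in\mathcal H_n')\to1$. Along that set, therefore, $P_f(n^\gamma|\tilde J_n-J_n|\le\log n)\to0$. $\square$
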